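\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rHS}{\rho_{\mathrm{HS}}}
\newcommand{\mus}{\mu_{\mathrm{s}}}
\newcommand{\muac}{\mu_{\mathrm{ac}}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Strong stability of linear delay-difference equations\\ under perturbations with bounded distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
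\maketitle

\begin{abstract}
This paper deals with well-posed linear delay-difference equations defined by an arbitrary matrix-valued measure $\mu$. The delays are perturbed by a map which is close to the identity and which, up to a small error, multiplies lengths by factors between $a\le 1$ and $b\ge 1$. Our main result is that exponential stability persists if and only if there is no characteristic root in the closed right half-plane and $\mus+\kappa(a,b)\muac$ satisfies the Hale--Silkowski condition. Here $\mus$ and $\muac$ are the singular and absolutely continuous parts of $\mu$, and $\kappa(a,b)\in[0,1]$ is explicit. For $C^1$-small perturbations the criterion holds with $\kappa=0$, whereas it is no longer necessary for $C^{1,\gamma}$-small ones. Without distortion bounds, $\kappa=1$ and one obtains the matrix version of the scalar criterion of Gon\c{c}alves Netto, Chitour, and Mazanti. We also give examples illustrating the result and its limits.
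\end{abstract}

\section{Introduction}

Delay-difference equations express the present value of a state in terms of its past values. They govern the high-frequency behavior of neutral time-delay systems \cite[Chapter~9]{HVL}, and they arise when one-dimensional hyperbolic systems are integrated along characteristics, in which case couplings inside the domain produce distributed delays \cite{ADM}.

Their exponential stability can be destroyed by arbitrarily small errors in the delays. For finitely many pointwise delays, the equations which withstand such errors, called strongly stable, were characterized by Melvin \cite{Melvin} in dimension one and by Hale and Silkowski in general \cite{AH,HVL,Silkowski}.

We consider here the equation
\begin{equation}\label{sys}
\Sigma(\mu)\colon\qquad x(t)=\int_{J}\diff\mu(\theta)\,x(t+\theta),\qquad t\ge0,
\end{equation}
where $J=[-1,0]$, $x(t)\in\R^n$, and $\mu$ is a finite Borel measure with values in the real $n\times n$ matrices. Gon\c{c}alves Netto, Chitour, and Mazanti \cite{NCM} proposed to perturb its delays by a Borel map $\varphi\colon J\to J$, which leads to
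\begin{equation}\label{sys-pert}
\Sigma(\varphi_*\mu)\colon\qquad x(t)=\int_J\diff\mu(\theta)\,x(t+\varphi(\theta)).
\end{equation}
Their main theorem states that, for $n=1$, stability for all $\varphi$ uniformly close to the identity and stability for all $\varphi$ are both equivalent to $|\mu|(J)<1$. In \cite{CNM}, the same authors introduced a quantity $\rHS(\mu)$ and conjectured that $\rHS(\mu)<1$ is the right condition for every $n$. They proved this for strong stability with a uniform rate, under a spectrum-determined growth assumption.

A different answer is obtained when only pointwise delays are perturbed. For instance, for equations with a piecewise smooth integral kernel coming from hyperbolic systems, Michiels, Bribiesca-Argomedo, and Auriol \cite[Proposition~2]{MBA} show that strong stability amounts to nominal stability and a condition of Hale--Silkowski type on the pointwise terms alone. The integral term thus counts fully in one criterion and not at all in the other. Now, the destabilizing maps of \cite{NCM} are piecewise constant, while in applications $\varphi$ is often much more regular. If \eqref{sys-pert} comes from the transport equation $\partial_tu=v(\theta)\partial_\theta u$ with the feedback $u(t,0)=\int_J\diff\mu(\theta)u(t,\theta)$, then $\varphi'=1/v$, and bounds on the velocity are bounds on the slope of $\varphi$.

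The main contribution of this paper, Theorem~\ref{main}, is the exact criterion for each level of distortion, in any dimension and for every measure for which \eqref{sys} is well posed. If $\varphi$ multiplies lengths by factors in $[a,b]$ up to a small error, the criterion consists of the absence of characteristic roots with $\Re s\ge0$ and of the inequality
\[
\rHS\bigl(\mus+\kappa(a,b)\,\muac\bigr)<1,
\]
with $\kappa$ given by \eqref{kappa} below. The endpoint $\kappa(0,\infty)=1$ contains the theorem of \cite{NCM} and the conjecture of \cite{CNM}. At the endpoint $\kappa(1,1)=0$, we obtain the criterion for $C^1$-small perturbations, in which the singular continuous part counts exactly as the pointwise delays do. For Lipschitz maps with pointwise slope bounds and $(a,b)\neq(0,\infty)$, the criterion is always sufficient. It is also necessary, unless $0<a<1<b$ and $\mu$ has both a singular continuous and an absolutely continuous part, and an example shows that this exception cannot be dropped.

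Several of our tools are classical. The use of Gelfand theory for equations with measure kernels is described in \cite[Chapter~4]{GLS}. Generalized characters are due to \v{S}re\u{\i}der, and their polar decomposition is a standard device in the theory of measure algebras \cite[Chapter~5]{GM}. Producing maps with prescribed oscillations by Baire category is an idea of Kaufman \cite{Kaufman}.

Section~\ref{sec:wp} recalls the well-posedness of \eqref{sys} and relates stability to resolvents. Section~\ref{sec:strong} defines the classes of perturbations, then states and proves the main result. Section~\ref{sec:ill} contains examples, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation.} Vectors carry the Euclidean norm and matrices the induced norm. The identity matrix is $\Id$, the identity map is $\id$, and $\rho$ is the spectral radius. The Lebesgue measure on $J$ is $\lambda$. For a measure $\nu$, we denote by $|\nu|$ its variation, by $\|\nu\|$ the mass of $|\nu|$, and by $\varphi_*\nu$ its pushforward, and we set $\hat\nu(s)=\int e^{s\theta}\diff\nu(\theta)$. The singular part $\mus=\mu-\muac$ is the sum of the atomic part and of the singular continuous part $\musc$. We write $\mu_{[t]}=\mus+t\muac$ for $t\ge0$. A \emph{unimodular} function is a complex Borel function of modulus one.

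\section{Well-posedness and resolvents}\label{sec:wp}

A \emph{solution} of $\Sigma(\nu)$ is a continuous function $x\colon[-1,\infty)\to\R^n$ which satisfies the equation for $t\ge0$, and $x_t(\theta)=x(t+\theta)$ for $\theta\in J$. Let $\mathcal W$ be the set of real matrix-valued measures $\nu$ on $J$ with $\det(\Id-\nu(\{0\}))\ne0$. For $\nu\in\mathcal W$, every continuous initial condition compatible with the equation at $t=0$ extends to a unique solution \cite[Section~2]{NCM}.

\begin{definition}
For $\nu\in\mathcal W$, $\Sigma(\nu)$ is \emph{exponentially stable} if there are $K,\alpha>0$ such that all its solutions satisfy
\begin{equation}\label{ES}
\|x_t\|_\infty\le Ke^{-\alpha t}\|x_0\|_\infty,\qquad t\ge0.
\end{equation}
\end{definition}

Each zero $s$ of the characteristic function $\Delta_\nu(s)=\det(\Id-\hat\nu(s))$ gives a nonzero complex solution $e^{st}v$. Hence \eqref{ES} forces $\Re s\le-\alpha$ for all such zeros.

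Let $\mathcal M$ be the commutative Banach algebra of finite complex measures on $(-\infty,0]$ under convolution. Its unit is $\delta_0$ and $L^1=L^1(-\infty,0)$ is an ideal. We shall use two classical facts \cite[Chapter~IV]{HP}. An element of a commutative unital Banach algebra is invertible if and only if no character vanishes at it. A character of $\mathcal M$ either vanishes on $L^1$ or has the form $\nu\mapsto\hat\nu(s)$ with $\Re s\ge0$.

If $\delta_0\Id-\nu$ is invertible as a matrix over $\mathcal M$, we call its inverse the \emph{resolvent} of $\nu$.

\begin{lemma}\label{lem:res}
Let $\nu$ be a real matrix-valued measure on $J$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\nu$ has a resolvent $R$, then $\nu\in\mathcal W$ and \eqref{ES} holds with constants depending only on an upper bound for $\|R\|\|\nu\|$.
\item If $\nu$ is supported in $[-1,-\eta]$ with $0<\eta\le1$ and $\Sigma(\nu)$ is exponentially stable, then the locally finite sum $R=\sum_{j\ge0}\nu^{*j}$ has finite total variation.
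\end{enumerate}
\end{lemma}

\begin{proof}
We write $(\nu\star y)(t)=\int\diff\nu(\theta)y(t+\theta)$.

(a) Taking the mass at $0$ is a character of $\mathcal M$, so $\nu\in\mathcal W$. Given a solution $x$, let $y(t)=e^{\alpha t}x(t)$ for $t\ge0$ and $y(t)=0$ for $t<0$. Then $y=R\star f$, where $f=y-\nu\star y$ vanishes for $t<0$ and
\[
f(t)=\int_{\theta\ge-t}\diff\nu(\theta)(e^{-\alpha\theta}-1)y(t+\theta)+e^{\alpha t}\int_{\theta<-t}\diff\nu(\theta)x(t+\theta),\qquad t\ge0.
\]
The last term vanishes for $t\ge1$. For every $T>0$, the number $Y=\sup_{[0,T]}|y|$ therefore satisfies $Y\le\|R\|\|\nu\|\bigl((e^\alpha-1)Y+e^\alpha\|x_0\|_\infty\bigr)$. It suffices to choose $\alpha>0$ with $\|R\|\|\nu\|(e^\alpha-1)\le1/2$.

(b) Let $f$ be continuous with compact support in $(0,\eta)$. The function $y=R\star f$ is continuous, equals $f$ on $(-\infty,\eta]$, and satisfies $y=f+\nu\star y$. Thus $y(\eta+\cdot)$ is a solution, and $|y(t)|\le Ke^{-\alpha(t-\eta)}\|f\|_\infty$ for $t\ge\eta$. Taking the supremum over $f$, each entry of $R$ has variation at most $Ke^{-\alpha(t-\eta)}$ on $(-t,-t+\eta)$. We conclude by summing over $t=k\eta/2$, $k\ge2$.
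\end{proof}

\section{Strong stability}\label{sec:strong}

We first collect properties of the Hale--Silkowski radius in Section~\ref{sec:HS} and define our perturbations in Section~\ref{sec:def}. The criterion is stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:suff}--\ref{sec:proof}.

\subsection{Hale--Silkowski radius}\label{sec:HS}

For a matrix-valued measure $\mu$ on $J$, set
\[
\rHS(\mu)=\sup\Bigl\{\rho\Bigl(\int_Jz\,\diff\mu\Bigr):z\colon J\to\mathbb C\text{ Borel},\ |z|\le1\Bigr\}.
\]
By the next lemma, this agrees with the definition in \cite{CNM}, where $z$ is unimodular. For $n=1$, $\rHS(\mu)=\|\mu\|$. For $\mu=\sum_{k=1}^NA_k\delta_{-\tau_k}$ with distinct positive delays, the Hale--Silkowski Criterion says that $\rHS(\mu)<1$ is equivalent to exponential stability for all delays near $(\tau_k)$, for all positive delays, or for one rationally independent family of delays.

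\begin{lemma}\label{lem:HS}
\begin{enumerate}[label=\textup{(\alph*)}]
\item The supremum defining $\rHS(\mu)$ is attained at a unimodular function.
\item The function $r(t)=\rHS(\mu_{[t]})$ is continuous and nondecreasing on $[0,\infty)$. If $r(t)>r(0)$, then $r(t')>r(t)$ for all $t'>t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the fact that $\zeta\mapsto\rho(A+\zeta B)$ is subharmonic on $\mathbb C$ for all matrices $A,B$ \cite{Vesentini}.

(a) A maximizer $z$ exists by weak-$*$ compactness of the unit ball of $L^\infty(|\mu|)$. Let $\mu_{\mathrm c}$ be the nonatomic part of $\mu$. As in \cite{Lindenstrauss}, take an extreme point $y$ of the weak-$*$ compact convex set of those $y\in L^\infty(|\mu_{\mathrm c}|)$ with $|y|\le1$ and $\int y\,\diff\mu_{\mathrm c}=\int z\,\diff\mu_{\mathrm c}$. Suppose that $|y|\le1-\delta$ on a set of positive measure, with $\delta>0$. The bounded functions supported in this set form an infinite-dimensional space, so one of them, $h\neq0$, satisfies $|h|\le\delta$ and $\int h\,\diff\mu_{\mathrm c}=0$. The functions $y\pm h$ contradict extremality. We may thus assume $|z|=1$ off the atoms. By the maximum principle, the value of $z$ at an atom can be moved to the unit circle without decreasing the spectral radius. We do so for one atom after another and pass to the limit by dominated convergence.

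(b) Monotonicity holds because $\mus\perp\muac$, and continuity because $\rho$ is uniformly continuous on bounded sets. Suppose $r(t')=r(t)$ with $t'>t$, and let $z$ be a maximizer for $r(t)$. The function $\zeta\mapsto\rho(\int z\,\diff\mus+\zeta\int z\,\diff\muac)$ attains its maximum over $|\zeta|\le t'$ at the interior point $t$, so it is constant on this disc. Its value at $0$ gives $r(0)\ge r(t)$.
\end{proof}

\subsection{Perturbations with bounded distortion}\label{sec:def}

Throughout, $0\le a\le1\le b\le\infty$ and $1/\infty=0$.

\begin{definition}
For $\epsilon>0$, let $\mathbf B_\epsilon(a,b)$ be the set of Borel maps $\varphi\colon J\to J$ such that $\sup_J|\varphi-\id|<\epsilon$ and
\begin{equation}\label{dist}
\frac{\lambda(E)}b-\epsilon\le\lambda(\varphi^{-1}(E))\le\frac{\lambda(E)}a+\epsilon\qquad\text{for all Borel sets }E\subset J,
\end{equation}
the second inequality being omitted if $a=0$. Let $\mathbf L_\epsilon(a,b)$ be the set of strictly increasing Lipschitz maps $\varphi\colon J\to J$ with $\|\varphi-\id\|_\infty<\epsilon$ and $a-\epsilon\le\varphi'\le b+\epsilon$ almost everywhere.

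Given $\mu\in\mathcal W$, we say that $\Sigma(\mu)$ is \emph{stable under} a set of maps if $\Sigma(\varphi_*\mu)$ is exponentially stable for each $\varphi$ in this set with $\varphi_*\mu\in\mathcal W$. It is \emph{locally $(a,b)$-strongly stable} if it is stable under $\mathbf B_\epsilon(a,b)$ for some $\epsilon>0$.
\end{definition}

For $(a,b)=(0,\infty)$, condition \eqref{dist} is void and we recover the local strong stability of \cite{NCM}. Strong stability in \cite{NCM} is stability under all Borel maps $J\to J$.

\begin{remark}\label{rem:incl}
For every $\epsilon>0$ there is $\epsilon'>0$ such that $\mathbf B_\epsilon(a,b)$ contains every Lipschitz map $\varphi\colon J\to J$ with the following properties: $\|\varphi-\id\|_\infty<\epsilon'$, $\varphi'\le b+\epsilon'$ a.e., and, if $a>0$, $\varphi$ is nondecreasing and $\lambda(\{\varphi'<a-\epsilon'\})<\epsilon'$. Indeed, the change of variables formula $\lambda(E\cap[\varphi(-1),\varphi(0)])=\int_{\varphi^{-1}(E)}\varphi'\diff\lambda$ gives
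\[
\lambda(E)-2\epsilon'\le(b+\epsilon')\lambda(\varphi^{-1}(E))\quad\text{and}\quad\lambda(E)\ge(a-\epsilon')\bigl(\lambda(\varphi^{-1}(E))-\epsilon'\bigr),
\]
for $b<\infty$ and $a>\epsilon'$ respectively. In particular, $\mathbf L_{\epsilon'}(a,b)\subset\mathbf B_\epsilon(a,b)$.
\end{remark}

\subsection{Strong stability criterion}\label{sec:main}

Set $\kappa(1,1)=0$ and, for $a<b$,
\begin{equation}\label{kappa}
\kappa(a,b)=\Bigl(1-\frac1b\Bigr)\frac{\sin\pi p}{\pi p},\qquad p=\frac{a(1-1/b)}{1-a/b}\in[0,1],
\end{equation}
where $\sin(\pi p)/(\pi p)=1$ for $p=0$. The function $\kappa$ is continuous on $[0,1]\times[1,\infty]$, vanishes exactly when $a=1$ or $b=1$, and satisfies $\kappa(0,b)=1-1/b$. For fixed $b>1$, it is strictly decreasing in $a$. If $0<a<b$, then
\begin{equation}\label{kappa2}
Vp=1-\frac1b\quad\text{and}\quad\kappa(a,b)=\frac{V\sin\pi p}{\pi},\qquad\text{where }V=\frac1a-\frac1b.
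\end{equation}

\begin{theorem}\label{main}
Let $n\ge1$, $\mu\in\mathcal W$, $0\le a\le1\le b\le\infty$, and $\kappa=\kappa(a,b)$. The following statements are equivalent.
\begin{enumerate}[label=\textup{\arabic*)}]
\item\label{i1} $\Delta_\mu$ has no zero with $\Re s\ge0$, and $\rHS(\mus+\kappa\muac)<1$.
\item\label{i2} There are $\epsilon,K,\alpha>0$ such that, for all $\varphi\in\mathbf B_\epsilon(a,b)$, we have $\varphi_*\mu\in\mathcal W$ and $\Sigma(\varphi_*\mu)$ satisfies \eqref{ES}.
\item\label{i3} $\Sigma(\mu)$ is locally $(a,b)$-strongly stable.
\end{enumerate}
Under the assumption given in parentheses, each of the next statements is also equivalent to \ref{i1}.
\begin{enumerate}[label=\textup{\arabic*)},start=4]
\item\label{i4} \textup(If $(a,b)\ne(0,\infty)$ and at least one of $a=0$, $\musc=0$, $\kappa\muac=0$ holds.\textup) $\Sigma(\mu)$ is stable under $\mathbf L_\epsilon(a,b)$ for some $\epsilon>0$.
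\item\label{i5} \textup(If $a=b=1$.\textup) $\Sigma(\mu)$ is stable under a neighborhood of $\id$ in $C^1(J;J)$.
\item\label{i6} \textup(If $(a,b)=(0,\infty)$.\textup) $\Sigma(\mu)$ is stable under all Borel maps $J\to J$.
\end{enumerate}
\end{theorem}

For $n=1$, the inequality in \ref{i1} reads $\|\mus\|+\kappa\|\muac\|<1$. For $\kappa=1$, it implies the condition on $\Delta_\mu$, as one sees by taking $z(\theta)=e^{s\theta}$. The main theorem of \cite{NCM} is thus the equivalence of \ref{i1}, \ref{i3}, and \ref{i6} for $n=1$ and $(a,b)=(0,\infty)$.

The proof also yields the worst growth rate. For $\nu\in\mathcal W$, let $\Gamma(\nu)$ be the infimum of the $c\in\R$ such that \eqref{ES} holds with $\alpha=-c$ and some $K$.

\begin{corollary}\label{cor}
If $\mu(\{0\})=0$, then, with $\sup\emptyset=-\infty$,
\[
\lim_{\epsilon\to0}\ \sup_{\varphi\in\mathbf B_\epsilon(a,b),\ \varphi_*\mu\in\mathcal W}\Gamma(\varphi_*\mu)
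=\sup\Bigl(\{\Re s:\Delta_\mu(s)=0\}\cup\{c\in\R:\rHS(e^{c\theta}\mu_{[\kappa]})\ge1\}\Bigr).
\]
\end{corollary}

\subsection{Sufficiency}\label{sec:suff}

\begin{proposition}\label{prop:suff}
If \ref{i1} holds, then, for some $\epsilon>0$, the measures $\varphi_*\mu$ with $\varphi\in\mathbf B_\epsilon(a,b)$ have uniformly bounded resolvents. If $\rHS(\mu)<1$, the same is true with $\varphi$ ranging over all Borel maps $J\to J$.
\end{proposition}

\begin{proof}
If the first assertion fails, there are $\varphi_k\in\mathbf B_{1/k}(a,b)$ such that the resolvent of $(\varphi_k)_*\mu$ does not exist or has norm larger than $k$. Let $\mathcal A$ be the quotient of the algebra of bounded sequences in $\mathcal M$ by the ideal of sequences tending to zero. It is a commutative unital Banach algebra with norm $\limsup_k\|\nu_k\|$, and it contains $\mathcal M$ as the constant sequences. For a measure $\nu$ on $J$, let $T\nu$ be the class of $((\varphi_k)_*\nu)_k$. The map $T$ is a linear contraction. We apply $T$ and characters to matrices entrywise.

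It suffices to prove that
\begin{equation}\label{goal}
\det(\Id-\chi(T\mu))\ne0\qquad\text{for every character }\chi\text{ of }\mathcal A.
\end{equation}
Indeed, $\delta_0\Id-T\mu$ then has an invertible determinant, and hence an inverse, represented by a bounded sequence $(R_k)$. Both products of $R_k$ with $\delta_0\Id-(\varphi_k)_*\mu$ tend to $\delta_0\Id$. By Neumann series, the resolvents exist and are bounded for large $k$, a contradiction.

Fix $\chi$ and let $m=\lambda+|\mu|$. The functional $g\mapsto\chi(T(gm))$ on $L^1(m)$ has norm at most one, so there is a Borel function $z$ with $|z|\le1$ such that
\begin{equation}\label{repr}
\chi(T\nu)=\int z\,\diff\nu\qquad\text{for all }\nu\ll m.
\end{equation}
This uses no property of the maps $\varphi_k$ and implies \eqref{goal} if $\rHS(\mu)<1$. The second assertion is therefore proved.

Assume first that $\chi(\nu)=\hat\nu(s)$ on $\mathcal M$, with $\Re s\ge0$, and take $f\in L^1$ with $\hat f(s)\ne0$. By continuity of translations in $L^1(\R)$, $f*(\varphi_k)_*\mu\to f*\mu$ in norm. Hence $\hat f(s)\chi(T\mu)=\hat f(s)\hat\mu(s)$, and \eqref{goal} follows from $\Delta_\mu(s)\ne0$.

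Assume now that $\chi$ vanishes on $L^1$. We claim that
\begin{equation}\label{claim}
|\chi(T(\one_I\lambda))|\le\kappa\lambda(I)\qquad\text{for every interval }I\subset J.
\end{equation}
By \eqref{repr} and Lebesgue's differentiation theorem, this gives $|z|\le\kappa$ $\lambda$-almost everywhere. Then $\rho(\chi(T\mu))\le\rHS(\mu_{[\kappa]})<1$, which proves \eqref{goal}.

To prove \eqref{claim}, let $m_k=(\varphi_k)_*\lambda$. The difference $(\varphi_k)_*(\one_I\lambda)-\one_Im_k$ is the pushforward of $(\one_I-\one_I\circ\varphi_k)\lambda$, so its norm is at most $4/k$. Thus $T(\one_I\lambda)$ is the class of $(\one_Im_k)_k$, and $m_k(I)\to\lambda(I)$. By \eqref{dist}, the negative part of $m_k-\lambda/b$ has mass at most $1/k$, and therefore
\[
\|\one_I(m_k-\lambda/b)\|\le m_k(I)-\lambda(I)/b+2/k\longrightarrow(1-1/b)\lambda(I).
\]
Since $\chi(\one_I\lambda)=0$, this proves \eqref{claim} when $a=0$ or $b=1$.

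Let $a>0$ and $b>1$. The positive part of $m_k-\lambda/a$ also has mass at most $1/k$. Truncating the density of the absolutely continuous part of $m_k$, we get $w_k\colon J\to[1/b,1/a]$ with $\|m_k-w_k\lambda\|\le2/k$. Then $\chi(T(\one_I\lambda))=\chi(u)$, where $u$ is the class of $u_k=\one_I(w_k-1)$. Set $q_k=\sup_{\omega\in\R}|\hat u_k(i\omega)|$. Since $u_k^{*j}$ is supported in $[-j,0]$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|u_k^{*j}\|_{L^1}\le\sqrt j\,q_k^{j-1}\|u_k\|_{L^2}.
\]
Letting $k\to\infty$, taking $j$th roots, and letting $j\to\infty$, we obtain $|\chi(u)|\le\limsup_kq_k$.

The $u_k$ are uniformly bounded and their integrals over any interval tend to zero. Hence $\hat u_k(i\omega)\to0$ uniformly for $\omega$ in bounded sets. It remains to estimate $\hat u_k(i\omega_k)$ along subsequences with $|\omega_k|\to\infty$. For suitable $\beta_k\in\R$ and $c_k(\theta)=\cos(\omega_k\theta+\beta_k)$, we have
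\[
|\hat u_k(i\omega_k)|=\int_I(w_k-1)c_k\,\diff\lambda=\int_Iv_kc_k\,\diff\lambda+o(1),\qquad v_k=w_k-\frac1b\in[0,V].
\]
Now $v_kc_k\le V(c_k-\cos\pi p)^++v_k\cos\pi p$. The mean of $(\cos t-\cos\pi p)^+$ over a period is $\pi^{-1}\sin\pi p-p\cos\pi p$, and $\int_Iv_k\,\diff\lambda\to Vp\lambda(I)$ by \eqref{kappa2}. Thus $\limsup_kq_k\le\lambda(I)V\pi^{-1}\sin\pi p=\kappa\lambda(I)$, which proves \eqref{claim}.
\end{proof}

\subsection{Destabilization by characteristic roots}

The last estimate is sharp when $w_k$ alternates between its two extreme values. This suggests the next construction. For $0<\eta<1/2$, let $\ell_\eta(\theta)=(1-2\eta)\theta-\eta$, which maps $J$ onto $[-1+\eta,-\eta]$.

\begin{lemma}\label{lem:synth}
Let $0<a<1<b<\infty$, $\kappa=\kappa(a,b)$, $0<\eta<1/2$, and let $z$ be unimodular. There are real numbers $\omega_k$ and strictly increasing Lipschitz maps $\varphi_k\colon J\to(-1,0)$, converging uniformly to $\ell_\eta$, such that
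\begin{equation}\label{limit}
\Delta_{(\varphi_k)_*\mu}(s+i\omega_k)\longrightarrow\det\Bigl(\Id-\int_Je^{s\ell_\eta}z\,\diff\mu_{[\kappa]}\Bigr)
\end{equation}
locally uniformly in $s\in\mathbb C$. Moreover, $\varphi_k'\le b$ a.e., and $\lambda(\{\varphi_k'<(1-2\eta)a\})$ tends to zero, and equals zero if $\musc=0$.
\end{lemma}

\begin{proof}
Let $w$ be $2\pi$-periodic, equal to $1/a$ on $[-\pi p,\pi p]$ and to $1/b$ on the rest of $[-\pi,\pi]$. Its mean is $1$ by \eqref{kappa2}. Let $\Psi$ be the inverse of $y\mapsto\int_0^yw$. Then $P=\Psi-\id$ is $2\pi$-periodic, $\Psi'\in\{a,b\}$ a.e., and
\begin{equation}\label{mean}
\frac1{2\pi}\int_{-\pi}^\pi e^{i\Psi(t)}\diff t=\frac1{2\pi}\int_{-\pi}^\pi e^{iy}w(y)\,\diff y=\kappa.
\end{equation}

Suppose for the moment that $z$ is continuous, and let $d>0$. Since $\mus$ is singular, there are finitely many pairwise disjoint compact intervals $S_j$ and $I_j$ in $J$, all shorter than $d$, such that $S=\bigcup S_j$ and $I=\bigcup I_j$ satisfy $|\mus|(J\setminus S)<d$ and $\lambda(J\setminus I)<d$. If $\musc=0$, we take the $S_j$ to be points. The map $\psi_0(\theta)=-1+\lambda([-1,\theta]\setminus S)$ is within $d$ of $\id$, is constant on each $S_j$, and has slope $1$ elsewhere. For large $\omega$, let $\psi=\psi_0+u$, where
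\[
u(\theta)=\frac{\beta+\theta/\omega}{\omega}\ \text{ on }S_j,\qquad u(\theta)=\frac{\beta+P(\omega\psi_0(\theta))}{\omega}\ \text{ on }I_j.
\]
The constant $\beta\in[0,2\pi)$ depends on the interval. On $S_j$ we choose it so that $e^{i(\omega\psi_0+\beta)}$ is a value of $z$ on $S_j$, and on $I_j$ so that $e^{i\beta}$ is a value of $z$ on $I_j$. We extend $u$ continuously, by affine functions between consecutive intervals and by constants at both ends.

For fixed $d$, $u=O(1/\omega)$, and $u'=O(1/\omega)$ off $S\cup I$. So, for large $\omega$, we have $0<\psi'\le b$ a.e., and $\psi'\ge a$ a.e.\ off $S$. On $I_j$, $e^{i\omega\psi}=e^{i\beta}e^{i\Psi(\omega\psi_0)}$, which tends to $\kappa e^{i\beta}$ weak-$*$ in $L^\infty(I_j,\lambda)$ by \eqref{mean}. Denoting by $o_z$ the modulus of continuity of $z$, we get, for $g\in C(J)$,
\[
\limsup_{\omega\to\infty}\Bigl\|\int ge^{i\omega\psi}\diff\mu-\int gz\,\diff\mu_{[\kappa]}\Bigr\|\le\|g\|_\infty\bigl(2d+2|\muac|(J\setminus I)+o_z(d)\|\mu\|\bigr).
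\]
The right-hand side tends to zero with $d$.

Any unimodular function is a limit in $L^1(|\mu|)$ of continuous unimodular functions, and $C(J)$ is separable. For the given $z$, a diagonal choice thus provides $\tilde\omega_k\to\infty$ and maps $\psi_k$ as above, with $d\to0$ and $\psi_k\to\id$ uniformly, such that $\int ge^{i\tilde\omega_k\psi_k}\diff\mu\to\int gz\,\diff\mu_{[\kappa]}$ for all $g\in C(J)$. Set $\omega_k=\tilde\omega_k/(1-2\eta)$ and $\varphi_k=\ell_\eta\circ\psi_k+t_k$, where $t_k\in[0,2\pi/\omega_k)$ is chosen so that $e^{i\omega_k\varphi_k}=e^{i\tilde\omega_k\psi_k}$. For large $k$, these maps have the required range and slopes. Taking $g=e^{s\ell_\eta}$ gives \eqref{limit} pointwise, and Vitali's theorem makes the convergence locally uniform.
\end{proof}

\subsection{Destabilization by the singular part}

Lemma~\ref{lem:synth} uses very small slopes where $\musc$ is concentrated. With slopes near $1$, there may be no way to create unstable roots (see Remark~\ref{rem:noroots}). We show instead that such slopes can imprint any prescribed phase on a singular measure, although with a small amplitude. A polar decomposition will then restore the full amplitude.

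For $0<\delta<1$, let $X_\delta$ be the set of maps $\id+h$, where $h\colon J\to\R$ is $\delta$-Lipschitz and $\|h\|_\infty\le\delta$. It is complete for the uniform distance.

\begin{lemma}\label{lem:baire}
Let $\sigma$ be a finite positive singular measure on $J$ and $0<\delta<1$. There are $\psi\in X_\delta$ and $r_0>0$ with the following property. For every unimodular $z$, there are $\omega_k\to\infty$ and a Borel function $r\colon J\to[r_0,1]$ such that $e^{i\omega_k\psi}\to rz$ weak-$*$ in $L^\infty(\sigma)$.
\end{lemma}

\begin{proof}
The periodic function $H(t)=e^{i(t-\delta\sin t)}$ has mean
\[
r_0=\frac1{2\pi}\int_{-\pi}^\pi\sin t\,\sin(\delta\sin t)\,\diff t>0.
\]
Let $(g_l)_{l\ge1}$ be dense in the unit ball of $C(J)$. The distance $D(u,v)=\sum_l2^{-l}|\int(u-v)g_l\,\diff\sigma|$ induces the weak-$*$ topology on the unit ball of $L^\infty(\sigma)$, and $D(u,v)\le\|u-v\|_{L^1(\sigma)}$. The set $C_z=\{rz:r_0\le r\le1\}$ is compact for $D$. For $z$ continuous and unimodular and $k\ge1$, consider the open set
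\[
G(z,k)=\{\psi\in X_\delta:D(e^{i\omega\psi},C_z)<1/k\text{ for some }\omega>k\}.
\]
It is enough to show that it is dense. Baire's theorem then gives a $\psi$ lying in $G(z,k)$ for all $k$ and all $z$ in a countable $L^1(\sigma)$-dense set of unimodular functions. Hence $\liminf_{\omega\to\infty}D(e^{i\omega\psi},C_z)=0$ for every unimodular $z$, and we conclude by compactness of $C_z$.

It suffices to approximate maps $\id+h_0\in X_\delta$ with $\|h_0\|_\infty<\delta$. Given $d>0$, choose finitely many disjoint compact intervals $I_j\subset J$ with $\sigma(J\setminus\bigcup I_j)<d$, contained in a relatively open set $U$ with $\lambda(U)<d$. Define $h_1$ by $h_1(-1)=h_0(-1)$ and $h_1'=\one_{J\setminus U}h_0'$. Then $\|h_1-h_0\|_\infty\le d$, and $\psi_1=\id+h_1$ has slope $1$ on $U$. Let $\psi=\psi_1+u$, where
\[
u=\omega^{-1}\bigl(\beta_j-\delta\sin(\omega\psi_1+\tau_j)\bigr)\ \text{ on }I_j,\qquad\beta_j,\tau_j\in[0,2\pi].
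\]
Outside the $I_j$, we bring $u$ affinely to zero on short disjoint adjacent intervals, contained in $U$ and independent of $\omega$, and we set $u=0$ elsewhere. If $d$ is small and then $\omega$ is large, $\psi$ belongs to $X_\delta$ and is within $2d$ of $\id+h_0$, whatever the $\beta_j$ and $\tau_j$.

On $I_j$, $e^{i\omega\psi}=e^{i(\beta_j-\tau_j)}H(\omega\psi_1+\tau_j)$. The average over $\tau\in[0,2\pi]$ of $\int_{I_j}H(\omega\psi_1+\tau)\,\diff\sigma$ is $r_0\sigma(I_j)$. Fixing $\theta_j\in I_j$, we can thus choose first $\tau_j$ and then $\beta_j$ so that
\[
\int_{I_j}e^{i\omega\psi}\diff\sigma=r_jz(\theta_j)\sigma(I_j)\qquad\text{with }r_j\in[r_0,1].
\]
Let $r=r_j$ on $I_j$ and $r=1$ elsewhere. In terms of the moduli of continuity of $g_l$ and $z$,
\[
\Bigl|\int(e^{i\omega\psi}-rz)g_l\,\diff\sigma\Bigr|\le2d+\bigl(2o_{g_l}(d)+o_z(d)\bigr)\|\sigma\|.
\]
Hence $\psi\in G(z,k)$ for $d$ small and $\omega$ large.
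\end{proof}

Let $\mathcal D$ be the set of $C^1$ maps $\varphi\colon J\to(-1,0)$ with $\varphi'>0$. It is open in $C^1(J)$, so it is a Baire space. In the next statement, generic elements of $\mathcal D$ play the role of rationally independent delays.

\begin{proposition}\label{prop:generic}
If $\rHS(\mus)\ge1$, then the set of $\varphi\in\mathcal D$ for which $\Sigma(\varphi_*\mu)$ is exponentially stable is meager in $\mathcal D$.
\end{proposition}

\begin{proof}
For a continuous map $\varphi\colon J\to(-1,0)$, let $R_\varphi=\sum_{j\ge0}(\varphi_*\mu)^{*j}$. For $g\in C_c(\R)$,
\[
\int g\,\diff R_\varphi=g(0)\Id+\sum_{j\ge1}\int_{J^j}g\bigl(\varphi(\theta_1)+\dots+\varphi(\theta_j)\bigr)\,\diff\mu(\theta_1)\cdots\diff\mu(\theta_j).
\]
The number of nonzero terms is locally bounded in $\varphi$, so this expression is continuous in $\varphi$ for the uniform norm. Consequently, the set $F_N$ of those $\varphi$ for which all entries of $R_\varphi$ have total variation at most $N$ is closed in $C(J;(-1,0))$. By Lemma~\ref{lem:res}(b), it suffices to show that each $F_N\cap\mathcal D$ has empty interior in $\mathcal D$.

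Suppose that $\varphi_0$ is an interior point. Take $\delta$ smaller than the distance from $\varphi_0(J)$ to $\{-1,0\}$, and so small that $\psi\circ\varphi_0\in F_N$ for all $\psi\in X_\delta\cap C^1(J)$. By mollification, these $\psi$ are dense in $X_\delta$, so $\psi\circ\varphi_0\in F_N$ for all $\psi\in X_\delta$. Let $\psi$ be given by Lemma~\ref{lem:baire} for the singular measure $\sigma=(\varphi_0)_*|\mus|$, and set $\varphi=\psi\circ\varphi_0$ and $\nu=\varphi_*\mu$. Since $\varphi$ is bi-Lipschitz onto its image, we have $\nu_{\mathrm s}=\varphi_*\mus$, $|\nu_{\mathrm s}|=\psi_*\sigma$, and $\rHS(\nu_{\mathrm s})=\rHS(\mus)\ge1$.

Let $z$ be a unimodular maximizer for $\rHS(\nu_{\mathrm s})$. The integral $\int e^{ct}z(t)\,\diff\nu_{\mathrm s}(t)$ tends to zero as $c\to+\infty$, so its spectral radius equals $1$ for some $c\ge0$. Multiplying $z$ by a constant of modulus one, we may assume that
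\begin{equation}\label{eig}
\det\Bigl(\Id-\int e^{ct}z(t)\,\diff\nu_{\mathrm s}(t)\Bigr)=0.
\end{equation}
Lemma~\ref{lem:baire}, applied to $z\circ\psi$, provides $\omega_k\to\infty$ and a function $r\ge r_0$ such that $e^{i\omega_kt}\to r(t)z(t)$ weak-$*$ in $L^\infty(|\nu_{\mathrm s}|)$.

The finite measure $m=\sum_{j\ge0}|\nu|^{*j}/j!$ satisfies $m*m\ll m$. Hence $\mathcal N=\{\nu_1\in\mathcal M:\nu_1\ll m\}$ is a subalgebra of $\mathcal M$. It contains $\delta_0$, the entries of $\nu$, and, since $\varphi\in F_N$, those of $R_\varphi$. Along a subsequence, $e^{i\omega_kt}$ converges weak-$*$ in $L^\infty(m)$ to a Borel function $y$. We have $y(0)=1$ and $y=rz$ $|\nu_{\mathrm s}|$-a.e., while $y=0$ $|\nu_{\mathrm{ac}}|$-a.e.\ by the Riemann--Lebesgue lemma. For $\nu_1,\nu_2\in\mathcal N$, passing to the limit in $\widehat{\nu_1*\nu_2}(i\omega_k)=\hat\nu_1(i\omega_k)\hat\nu_2(i\omega_k)$ shows that $y(t+t')$ and $y(t)y(t')$ have the same integral with respect to $\nu_1\otimes\nu_2$. Therefore
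\[
y(t+t')=y(t)y(t')\qquad m\otimes m\text{-almost everywhere}.
\]
Let $\tilde y(t)=e^{ct}y(t)/|y(t)|$ where $y(t)\ne0$, and $\tilde y(t)=0$ elsewhere. This function is bounded on $(-\infty,0]$ and satisfies the same identity, so $\chi(\nu_1)=\int\tilde y\,\diff\nu_1$ is a unital multiplicative functional on $\mathcal N$. Applying $\chi$ to $(\delta_0\Id-\nu)*R_\varphi=\delta_0\Id$ shows that $\Id-\chi(\nu)$ is invertible. But $\chi(\nu)=\int e^{ct}z\,\diff\nu_{\mathrm s}$, which contradicts \eqref{eig}.
\end{proof}

\subsection{Proof of the criterion}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{prop:suff} and Lemma~\ref{lem:res}(a), \ref{i1} implies \ref{i2}, and also \ref{i6} when $(a,b)=(0,\infty)$. By Remark~\ref{rem:incl}, \ref{i2} implies \ref{i3}, \ref{i4}, and \ref{i5}, and \ref{i6} trivially implies \ref{i3}.

We now assume that \ref{i1} fails and show that \ref{i3}, \ref{i4}, and \ref{i5} fail, the last two under their respective assumptions. Fix $\epsilon>0$. If $\Delta_\mu$ has a zero with $\Re s\ge0$, we take $\varphi=\id$. Otherwise $r(\kappa)\ge1$, with $r$ as in Lemma~\ref{lem:HS}. All maps constructed below have values in $(-1,0)$, so they satisfy $\varphi_*\mu\in\mathcal W$.

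\emph{Case 1: $r(0)\ge1$.} We have $\ell_\eta\in\mathcal D$ and $\ell_\eta\to\id$ in $C^1(J)$ as $\eta\to0$. By Proposition~\ref{prop:generic}, there are maps $\varphi\in\mathcal D$ arbitrarily $C^1$-close to $\id$ for which $\Sigma(\varphi_*\mu)$ is not exponentially stable. When close enough, they belong to $\mathbf L_\epsilon(a,b)$ and to $\mathbf B_\epsilon(a,b)$.

In the remaining cases, $r(0)<1\le r(\kappa)$. Then $\kappa\muac\neq0$, so $a<1<b$. Statement \ref{i5} is not concerned, and the assumption of \ref{i4} requires $a=0$ or $\musc=0$.

\emph{Case 2: $(a,b)\ne(0,\infty)$ or $r(\kappa)>1$.} There are pairs $(a',b')\in(0,1)\times(1,\infty)$, arbitrarily close to $(a,b)$ in $[0,1]\times[1,\infty]$, for which $\kappa'=\kappa(a',b')$ satisfies $r(\kappa')>1$. If $r(\kappa)>1$, this follows by continuity. If $(a,b)\ne(0,\infty)$, we can arrange $\kappa'>\kappa$, because $\kappa$ is continuous, strictly decreasing in $a$, and equal to $1-1/b$ for $a=0$. Lemma~\ref{lem:HS}(b) then applies.

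Take a unimodular $z$ with $\rho(\int z\,\diff\mu_{[\kappa']})>1$ and a small $\eta>0$. After multiplying $z$ by a constant of modulus one, the entire function $\det(\Id-\int e^{s\ell_\eta}z\,\diff\mu_{[\kappa']})$ has a real zero $c>0$, by the argument leading to \eqref{eig}. It tends to $1$ as $s\to+\infty$. Let $\varphi_k$ be given by Lemma~\ref{lem:synth} for $(a',b')$. By Hurwitz's theorem, $\Delta_{(\varphi_k)_*\mu}$ has a zero with positive real part for large $k$. If $(a',b')$ is close enough to $(a,b)$, $\eta$ is small, and $k$ is large, then $\varphi_k\in\mathbf B_\epsilon(a,b)$ by Remark~\ref{rem:incl}. If $a=0$ or $\musc=0$, then also $\varphi_k\in\mathbf L_\epsilon(a,b)$.

\emph{Case 3: $(a,b)=(0,\infty)$ and $\rHS(\mu)=1$.} Only \ref{i3} is concerned. By Lemma~\ref{lem:HS}(a), there is a unimodular $z$ with $\det(\Id-\int z\,\diff\mu)=0$. Take $0<\eta<\min(\epsilon,1)/2$ and positive numbers $\omega_k$ with $\sum_{k\ge1}2\pi/\omega_k<\eta$ and $\omega_k\sum_{j>k}1/\omega_j\to0$. Starting from $\varphi_0=\ell_\eta$, let $\varphi_k(\theta)$ be the largest $t\le\varphi_{k-1}(\theta)$ such that $e^{i\omega_kt}=z(\theta)$. Since $|\varphi_k-\varphi_{k-1}|<2\pi/\omega_k$, these Borel maps converge to some $\varphi\in\mathbf B_\epsilon(0,\infty)$ with values in $(-1,-\eta]$, and $e^{i\omega_k\varphi}\to z$ uniformly. Hence $\Delta_{\varphi_*\mu}(s+i\omega_k)$ converges locally uniformly to $\det(\Id-\int e^{s\varphi}z\,\diff\mu)$, which vanishes at $0$ and tends to $1$ at $+\infty$. By Hurwitz's theorem, $\Delta_{\varphi_*\mu}$ has zeros whose real parts tend to $0$, so $\Sigma(\varphi_*\mu)$ is not exponentially stable.
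\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $c$ be larger than the right-hand side. Then $e^{c\theta}\mu$ satisfies \ref{i1}. For $\varphi\in\mathbf B_\epsilon(a,b)$, the measure $e^{c\theta}\varphi_*\mu=\varphi_*(e^{c\varphi}\mu)$ differs from $\varphi_*(e^{c\theta}\mu)$ by $O(\epsilon)$ in norm. By Proposition~\ref{prop:suff} and a Neumann series, it has a resolvent if $\epsilon$ is small. Since $x$ solves $\Sigma(\nu)$ if and only if $e^{-ct}x$ solves $\Sigma(e^{c\theta}\nu)$, Lemma~\ref{lem:res}(a) gives $\Gamma(\varphi_*\mu)\le c$.

Conversely, $\varphi=\id$ accounts for the zeros of $\Delta_\mu$. Suppose $\rHS(e^{c\theta}\mu_{[\kappa]})\ge1$. Since $\mu(\{0\})=0$, there is, as for \eqref{eig}, a unimodular $z$ such that $\det(\Id-\int e^{s\theta}z\,\diff\mu_{[\kappa]})$ has a real zero $c'\ge c$ and tends to $1$ at $+\infty$. By Hurwitz's theorem, the limit in \eqref{limit}, taken for $(a',b')\in(0,1)\times(1,\infty)$ near $(a,b)$ and for small $\eta$, has a zero as close to $c'$ as we wish. The same is then true of $\Delta_{(\varphi_k)_*\mu}(\cdot+i\omega_k)$ for large $k$. By Remark~\ref{rem:incl}, the supremum on the left-hand side is at least $c$ for every $\epsilon$.
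\end{proof}

\section{Illustrations}\label{sec:ill}

All examples in this section are scalar.

\subsection{An explicit robustness margin}

The constraint $|\varphi'-1|\le L$ corresponds to $a=\max(1-L,0)$ and $b=1+L$, negative slopes being covered by Remark~\ref{rem:incl} when $a=0$. Formula \eqref{kappa} becomes
\[
\kappa_L=\frac{2L\cos(\pi L/2)}{\pi(1-L^2)}\quad(0\le L<1),\qquad\kappa_L=\frac L{1+L}\quad(L\ge1).
\]
Consider $x(t)=-c\int_{-1}^0x(t+\theta)\,\diff\theta$ with $c>0$. Here $\Delta_\mu(0)=1+c$, and nonzero characteristic roots satisfy $s+c=ce^{-s}$. Comparing moduli excludes $\Re s\ge0$. By Theorem~\ref{main}, if $c\kappa_L<1$, stability persists for all Lipschitz $\varphi$ with $|\varphi'-1|\le L$ which are uniformly close enough to $\id$. If $c\kappa_L>1$, it does not, by \ref{i4} applied with a slightly smaller $L$.

The case $c=2$ is the example of a system which is not strongly stable simulated in \cite[Section~4]{NCM}. Since $\kappa_L<1/2$ for $L<1$ and $\kappa_L>1/2$ for $L>1$, its threshold for the slope error is exactly $L=1$.

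\subsection{Perturbations smoother than \texorpdfstring{$C^1$}{C1}}

Statement \ref{i5} forces $\|\mus\|<1$. No bound on $\|\mus\|$ follows from stability under $C^{1,\gamma}$-small perturbations.

\begin{proposition}
Let $0<\gamma\le1$ and $c>0$. There is a singular continuous measure $\mu$ with $\|\mu\|=c$ such that $\Sigma(\varphi_*\mu)$ is exponentially stable for every $C^1$ map $\varphi\colon J\to J$ with $\varphi'\ge1/2$ and $|\varphi'(\theta)-\varphi'(\theta')|\le|\theta-\theta'|^\gamma$ on $J^2$.
\end{proposition}

\begin{proof}
The Rudin--Shapiro signs $(\varepsilon_q)_{q\ge0}$ satisfy $|\sum_q\varepsilon_qe^{iqt}|\le2^{(l+1)/2}$ for all real $t$, when $q$ runs over a block $k2^l\le q<(k+1)2^l$. Indeed, up to a unimodular factor, such a sum is one of the two Rudin--Shapiro polynomials of length $2^l$ \cite{Rudin}. Let $N_j=2^{2^j}$ and cut $J$ into $N_j$ equal cells, numbered from $0$. Let $h_j$ equal $\varepsilon_q$ on the left half of the $q$th cell and $-\varepsilon_q$ on its right half. The integral of $h_je^{i\xi\theta}$ over a cell, or over a subinterval of it, has modulus at most $4/\max(N_j,|\xi|)$. Thus, for every dyadic interval $I\subset J$ and $\xi\in\R$,
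\begin{equation}\label{RS}
\Bigl|\int_Ih_je^{i\xi\theta}\diff\theta\Bigr|\le C\,\frac{(1+N_j\lambda(I))^{1/2}}{\max(N_j,|\xi|)}.
\end{equation}

For $j\ge j_0$, let $f_j=h_{j_0}\prod_{j_0<l\le j}(1+h_l)$. Each factor has mean $1$ on the dyadic intervals where the previous ones are constant. Hence the $|f_j|\lambda$ are probability measures whose values on each dyadic interval are eventually constant, and they converge weakly to a probability measure $\sigma$. Their supports are nested and have measure $2^{j_0-j}$, so $\sigma$ is singular. From step $j$ on, dyadic intervals of length $1/(2N_j)$ have mass at most $2^j/N_j$, so $\sigma$ has no atoms. Set $\mu=ch_{j_0}\sigma$. Then $\|\mu\|=c$ and $\mu=c\sum_{j\ge j_0}g_jh_j\lambda$ weakly, with $g_{j_0}=1$ and $g_j=f_{j-1}$ for $j>j_0$. We have $|g_j|\le2^j$, and $g_j$ is constant on dyadic intervals of length $1/(2\sqrt{N_j})$.

Fix $\tau\in(1/(1+\gamma),1)$. Given $\omega\in\R$, let $\Lambda=\max(N_j,|\omega|)$ and cut $J$ into dyadic intervals of equal length $d\in(\Lambda^{-\tau}/4,\Lambda^{-\tau}/2]$. Since $\tau>1/2$, $g_j$ is constant on each of them. Replacing $\varphi$ by a tangent line on each interval and using \eqref{RS}, we obtain
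\[
\Bigl|\int_Jg_jh_je^{i\omega\varphi}\diff\lambda\Bigr|\le C2^j\bigl(\Lambda d^{1+\gamma}+(\Lambda d)^{-1/2}\bigr)\le C'2^j\Lambda^{-2\beta},
\]
where $2\beta=\min\{\tau(1+\gamma)-1,(1-\tau)/2\}>0$ and $C,C'$ are absolute constants. Choose $j_0$ with $cC'\sum_{j\ge j_0}2^jN_j^{-\beta}\le1/2$. Then $\nu=\varphi_*\mu$ satisfies $|\hat\nu(i\omega)|\le\frac12\max(1,|\omega|)^{-\beta}$. For $k\ge1/\beta$, Plancherel's theorem shows that $\nu^{*k}$ has a density with $L^2$ norm $O(2^{-k})$, so $\|\nu^{*k}\|=O(\sqrt k\,2^{-k})$. Hence $\nu$ has a resolvent, and Lemma~\ref{lem:res}(a) applies.
\end{proof}

\subsection{Comparison of the two classes of perturbations}

The assumption on $\mu$ in statement \ref{i4} cannot be removed.

\begin{proposition}
If $0<a<1<b<\infty$, there is $\mu\in\mathcal W$ which violates \ref{i1} although $\Sigma(\mu)$ is stable under $\mathbf L_{a/2}(a,b)$.
\end{proposition}

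\begin{proof}
Let $\sigma$ be the middle-thirds Cantor probability measure on $J$, with its sign reversed on the right third, and let $v=\cos(\pi a/(36b))$. Any $\varphi\in\mathbf L_{a/2}(a,b)$ has slopes in $[a/2,2b]$. We claim that $|\int e^{i\omega\varphi}\diff\sigma|\le v$ for $\omega\ge0$, and hence for all real $\omega$.

If $2b\omega\le\pi$, pair each $\theta$ in the left third with $\theta+2/3$. The signs are opposite and the phases differ by at most $2\pi/3$, which gives the bound $\sin(\pi/3)\le v$. Otherwise, choose $j\ge1$ with $\pi/3<2b\omega3^{-j}\le\pi$. In each Cantor interval of length $3^{-j}$, pair $\theta$ in its left third with $\theta+2\cdot3^{-j-1}$. The signs agree and the phase difference lies in $[\pi a/(18b),2\pi/3]$, which proves the claim. By the Phragm\'en--Lindel\"of principle, $|\int e^{s\varphi}\diff\sigma|\le v$ for $\Re s\ge0$.

Let $\mu=c_1\sigma+c_2\lambda$, with $c_2=(1-v)/2$ and $c_1=1-\kappa c_2/2$. Then $c_1+\kappa c_2>1$, so \ref{i1} fails. A character $\chi$ of $\mathcal M$ satisfies $|\chi(\varphi_*\mu)|\le c_1<1$ if it vanishes on $L^1$, and $|\chi(\varphi_*\mu)|\le v+c_2<1$ otherwise. So $\varphi_*\mu$ has a resolvent, and Lemma~\ref{lem:res}(a) applies.
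\end{proof}

\begin{remark}\label{rem:noroots}
Take instead $\mu=c\sigma$ with $1<c<1/v$. The same estimate shows that the functions $\Delta_{\varphi_*\mu}$, for $\varphi\in\mathbf L_{a/2}(a,b)$, have no zeros in the half-plane $\Re s\ge-\delta$, if $\delta>0$ satisfies $c(v+e^\delta-1)<1$. The loss of stability given by Proposition~\ref{prop:generic} therefore cannot be detected from characteristic roots. This is an instance of the Wiener--Pitt phenomenon (see \cite{GM}).
\end{remark}

\section{Conclusions}\label{sec:concl}

We have characterized, in any dimension, the persistence of exponential stability of \eqref{sys} under small perturbations of the delays with prescribed distortion. The singular part of the measure always enters the criterion with full weight, even for $C^1$-small perturbations, and the absolutely continuous part enters with the weight $\kappa(a,b)$. Two questions are not settled here. The first is to find an explicit criterion for pointwise slope bounds $0<a<1<b$ when $\musc$ and $\muac$ are both nonzero. The second is to find one for perturbations smoother than $C^1$ when $\musc\neq0$. Section~\ref{sec:ill} shows that the criterion of Theorem~\ref{main} is in general too restrictive in both situations.

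\end{document}
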